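# Outlier Pursuit on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier Pursuit splits a matrix into a low-rank part and a column-sparse part by convex optimization. It was proposed as a surrogate for minimizing the rank plus a multiple of the number of outliers, and it is known to succeed when the inliers are incoherent and the outliers are few. We ask how good a surrogate it is without these assumptions.

We show that Outlier Pursuit, with no rounding or post-processing, is an approximation algorithm, and we determine its ratio. On $n\times n$ integer matrices with polynomially bounded entries, the worst-case ratio is $\Theta(\log n/\log\log n)$. For real matrices we find the ratio with its leading constant, both without and with noise. The bounds allow any number of outliers, of any size. The proofs construct no dual certificate. They show instead that every dual optimum solves a Sylvester equation, and that this equation limits the rank of the primal solution.

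## I. Introduction

Let $M$ be a $p\times n$ matrix whose columns are data points. Xu, Caramanis and Sanghavi [1] proposed to separate a low-dimensional model from outliers by solving

$$\text{minimize }\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{subject to }\ M=L+C, \tag{1}$$

which they named *Outlier Pursuit*. They introduced it as a convex stand-in for a counting problem, which we write as

$$\text{minimize }\ \operatorname{cost}(L,C):=\operatorname{rank}(L)+\lambda^2\|C\|_{0,c}\quad\text{subject to }\ M=L+C. \tag{2}$$

Here $\|C\|_{1,2}$ is the sum of the column lengths and $\|C\|_{0,c}$ is the number of non-zero columns. If we assume nothing about $M$, by what factor can the cost of a solution of (1) exceed the optimum of (2)?

The existing theory of (1) concerns recovery. In [1], the inliers are $\mu$-incoherent and of rank $r$, the fraction of outliers is $O(1/(\mu r))$, and the program finds the true subspace. Outside this regime one might expect no guarantee at all. Norms measure size, so a minimizer of (1) could carry many tiny singular values and many tiny outlier columns at almost no charge.

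*Our results:* This can happen only to a very limited extent. On integer matrices with entries bounded by $b$, every solution of (1) is within a factor

$$(1+o(1))\,\frac{\log (nb^2)}{\log\log (nb^2)}$$

of the optimum of (2). The bound is explicit: for a million 8-bit vectors of any dimension, the factor is below 25. For real matrices, $\log(nb^2)$ is replaced by a parameter of the row space of the inliers. For the noisy program of [1], it is replaced by the logarithm of the signal-to-noise ratio. In these last two settings we give examples that match the leading constant.

### Related Work

Recovery guarantees for (1) have been extended to missing entries and to larger numbers of well-spread outliers [3], [4], and similar guarantees hold for thresholding methods [5]. All of them assume incoherence.

The closest result for arbitrary data is due to McCoy and Tropp [2, Theorem 3.2], who found (1) independently. They prove that the leverage scores of an optimal $L$ are at most $\lambda^2$. This gives $\operatorname{rank}(L)\le\lambda^2n$, a bound that does not improve when $M$ has a good decomposition. McRae [6] bounds the rank of matrix LASSO solutions under a restricted isometry assumption. We know of no earlier study of the approximation ratio of (1).

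Other algorithms do have worst-case guarantees. For rank $r$ and $k$ outliers, Bhaskara and Kumar [7] give one method that loses, in both $r$ and $k$, the logarithm of a condition number that includes the outliers. Their second method returns dimension $O(r\log(n/k)+r)$ with $O(k)$ outliers at constant accuracy; see also [8]. Fixing $r$ and $k$ exactly is hard under the small set expansion hypothesis [9]. The noiseless penalized problem (2), on the other hand, minimizes the submodular function $\operatorname{rank}(M_S)+\lambda^2(n-|S|)$ over column sets $S$, and so is solvable in polynomial time [10]. Our subject is the behavior of the convex program itself.

Several tools come from elsewhere. The factorization in Lemma 2 is an analogue of the one Cadilhac [11] obtained for optimal row-plus-column decompositions in noncommutative $L_1$. One step of the noisy proof is the alternating-direction bound for matrices of low displacement rank, as presented by Beckermann and Townsend [12]. Maximum-volume bases are a standard device, and integrality is used to remove a condition number in [13]. The new steps are the link between these tools and the rank of the solution, the determinant argument of Section IV, and the worst-case instances.

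## II. Problem Setup

Throughout, $0<\lambda\le1$. The weight $\lambda^2$ in (2) is the one that corresponds to (1). Given $n$ copies of one non-zero point, both problems keep the points in $L$ when $\lambda^2n>1$ and put them in $C$ when $\lambda^2n<1$.

We compare the output with an arbitrary decomposition $M=L_0+C_0$, and write

$$r=\operatorname{rank}(L_0),\qquad k=\|C_0\|_{0,c},\qquad c_0=r+\lambda^2k.$$

Columns where $C_0$ is non-zero are *outliers*, and the others are *inliers*. We require $L_0$ to vanish on the outliers, which can always be arranged without raising the cost. In the noisy case the comparison is with $M=L_0+C_0+N$.

### A. Depth: What can the ratio depend on?

Section VI gives real matrices with $n$ columns on which the ratio has order $\sqrt{n/\log n}$. Their inliers occupy a very wide range of scales. The following parameter measures that range.

**Definition.** Let $L$ have rank $r\ge1$, and let $Y$ be an $r\times n$ matrix with the same row space. The *depth* of $L$ is

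$$h(L)=\frac1r\,\max_B\ \log\frac{\det(YY^\top)}{\det(Y_B)^2},$$

where $B$ ranges over the sets of $r$ independent columns. We set $h(0)=0$.

The depth does not depend on the choice of $Y$. Like incoherence, it is a property of the row space alone. Unlike incoherence, it is automatically small for data of bounded precision. Suppose $L$ has integer entries of magnitude at most $b$, and take $Y$ to consist of $r$ of its rows. Then $\det(Y_B)^2\ge1$, and Hadamard's inequality gives $\det(YY^\top)\le(nb^2)^r$. Hence

$$h(L)\le\log(nb^2). \tag{3}$$

**Other Notation and Preliminaries:** $A_i$ is the $i$th column of $A$, and $A_S$ is the submatrix of columns indexed by $S$. Singular values $\sigma_j(A)$ are in decreasing order and padded with zeros. The spectral, nuclear and Frobenius norms are $\|A\|$, $\|A\|_*$ and $\|A\|_F$, and $\|A\|_{\infty,2}$ is the largest column length. Logarithms are natural.

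## III. Main Results and Consequences

### A. Algorithm

We study the programs of [1] unchanged. Both are cases of

$$\text{minimize }\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{subject to }\ \|M-L-C\|_F\le\varepsilon. \tag{4}$$

Taking $\varepsilon=0$ gives (1), and taking $\varepsilon>0$ gives *Noisy Outlier Pursuit*. We write $(L^*,C^*)$ for any optimal solution, and call column $i$ *flagged* if $C^*_i\neq0$.

### B. Performance

**Theorem 1 (Noiseless Case).** *Let $M=L_0+C_0$ with $h(L_0)\le h$. Let $g\ge1$ solve $2g\log g=h$, and put $a=\max\{9,\,g+5\}$. Every solution of (1) satisfies*

$$\operatorname{rank}(L^*)\le a\,c_0,\qquad \lambda^2\|C^*\|_{0,c}\le(a+1)\,c_0 .$$

*In particular, as $h\to\infty$,*

$$\operatorname{cost}(L^*,C^*)\le(1+o(1))\,\frac{h}{\log h}\;c_0 .$$

Applying this to an optimum of (2), and using (3), gives the integer case.

**Corollary 1.** *Let $M$ have integer entries of magnitude at most $b\ge1$, and let $g\ge 1$ solve $g^g=b\sqrt n$. Every solution of (1) has cost at most $\max\{19,\,2g+11\}$ times the optimum of (2).*

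To read Theorem 1 in terms of PCA, suppose that all but $k\ge r\ge 1$ points lie in a subspace of dimension $r$, and take $\lambda^2=r/k$. Outlier Pursuit then returns a subspace of dimension at most $2ar$ that contains all but $(2a+2)k$ of the points exactly.

**Theorem 2 (Noisy Case).** *Fix $0\le\theta<1$. Let $\varepsilon>0$ and $M=L_0+C_0+N$, where $\|N\|_F\le\theta\varepsilon$ and $\|L_0\|_F\le\kappa\varepsilon$. Every solution of (4) satisfies*

$$\operatorname{cost}(L^*,C^*)\le\frac{1+o(1)}{1-\theta^2}\cdot\frac{\log\kappa}{\log\log\kappa}\;c_0 .$$

*The $o(1)$ term depends only on $\theta$ and $\kappa$, and tends to zero as $\kappa\to\infty$.*

The theorem bounds the exact rank and support of the output, even though $N$ may have full rank. Neither $h$ nor $\kappa$ involves the outliers.

**Theorem 3 (Tightness).**

*(a) As $h\to\infty$, there are instances of Theorem 1 with $\operatorname{cost}(L^*,C^*)/c_0\ge(1-o(1))\,h/\log h$.*

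*(b) For each $\theta$, as $\kappa\to\infty$, there are instances of Theorem 2 that attain its bound up to a factor $1-o(1)$.*

*(c) There are $n\times n$ integer matrices with entries bounded by $n$, and values of $\lambda$, for which every solution of (1) costs at least $(\frac13-o(1))\log n/\log\log n$ times the optimum of (2).*

*(d) Part (a) holds with $\frac12$ in place of $1$ when all columns of $M$ must have unit length.*

**Remark.** Corollary 1 has no counterpart for entrywise corruption. Let $H$ be the $n\times n$ Walsh–Hadamard matrix and $\lambda=2/\sqrt n$. The certificate $H/\sqrt n$ shows that $(H,0)$ is the unique minimizer of $\|L\|_*+\lambda\sum_{ij}|S_{ij}|$ subject to $L+S=H$. Its rank is $n$. However, for each small $\delta>0$ there is $\delta'>0$ such that changing $n^{1+\delta}$ entries reduces the rank of $H$ to $n^{1-\delta'}$ [14]. The ratio for $\operatorname{rank}(L)+\lambda^2\|S\|_0$ is therefore polynomial, even on sign matrices.

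## IV. Proof of Theorem 1

Recovery proofs choose a candidate solution and certify it. We have no candidate, since the output may have the wrong column space and the wrong support. We therefore work from properties shared by all optimal solutions.

### Roadmap of the Proof

1. We write the optimality conditions as a Sylvester equation.
2. We bound the number of flagged columns by the rank of $L^*$.
3. We use the linear dependencies among the inliers to produce a matrix of determinant at least one. It is the sum of a matrix of small trace and a matrix of rank at most $2r$, which forces its dimension, $\operatorname{rank}(L^*)$, to be small.

We need some known facts about $\Phi(A):=\sum_j\log(1+\sigma_j(A))$.

**Lemma 1.** *For matrices of compatible sizes:*

1. $\Phi(A+A')\le\Phi(A)+\Phi(A')$.
2. $\Phi(AA')\le\sum_j\log(1+\sigma_j(A)\sigma_j(A'))$.
3. $2\Phi(A)\le\operatorname{rank}(A)\log2+\log\det(I+AA^\top)$.

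*Proof.* The first is the inequality of Rotfel'd and of Seiler and Simon [15]. The second follows from Horn's product inequalities [16, Section 3.3], since $\log(1+e^t)$ is increasing and convex. The third follows from $(1+s)^2\le2(1+s^2)$. ∎

### A. Optimality Conditions

Call $Q$ *dual feasible* if $\|Q\|\le1$ and $\|Q\|_{\infty,2}\le\lambda$. The value of (1) is a norm of $M$, and these matrices form the unit ball of its dual norm. By the minimax theorem, the value of (4) is the maximum of $\langle Q,M\rangle-\varepsilon\|Q\|_F$ over dual feasible $Q$.

For feasible $(L,C)$ and dual feasible $Q$, the *gap* between the two objectives is

$$\big(\|L\|_*-\langle Q,L\rangle\big)+\sum_i\big(\lambda\|C_i\|_2-\langle Q_i,C_i\rangle\big)+\big(\varepsilon\|Q\|_F-\langle Q,M-L-C\rangle\big). \tag{5}$$

Every term is non-negative. If $\|M\|_F\le\varepsilon$, the solution is zero and there is nothing to prove, so we assume otherwise.

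**Lemma 2.** *Let $Q$ be any dual optimum, and let $L^*=U\Sigma V^\top$ be a compact SVD. Put*

$$W=U\Sigma U^\top,\qquad D=\operatorname{diag}(d_i),\quad d_i=\|C_i^*\|_2/\lambda,\qquad\tau=\varepsilon/\|Q\|_F.$$

*Then $U^\top Q=V^\top$, every flagged column has $\|Q_i\|_2=\lambda$, and*

$$L^*=WQ,\qquad C^*=QD,\qquad M=WQ+QD+\tau Q. \tag{6}$$

*Proof.* The optimal value is positive, so $Q\ne0$. All terms of (5) vanish. The first gives $U_j^\top QV_j=1$ for each $j$, and hence $Q^\top U_j=V_j$ because $\|Q\|\le1$. The second gives $Q_i=\lambda C^*_i/\|C^*_i\|_2$ on flagged columns. The third gives $M-L^*-C^*=\tau Q$. ∎

For the rest of this section, $\varepsilon=0$. Let $m=\operatorname{rank}(L^*)$, and let $f$ be the number of flagged inliers.

**Lemma 3.** *We have $\lambda^2f\le m+r$, and hence $\lambda^2\|C^*\|_{0,c}\le m+c_0$.*

*Proof.* Let $F$ be the set of flagged inliers. The matrix $Q_F$ is obtained by rescaling the columns of $C_F^*=(L_0-L^*)_F$, so its rank is at most $m+r$. Its spectral norm is at most one. Thus $\lambda^2f=\|Q_F\|_F^2\le m+r$. ∎

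### B. Bounding the Rank

Put $X=V^\top=U^\top Q$. Lemma 2 gives

$$XX^\top=I_m,\qquad\|X\|_{\infty,2}\le\lambda,\qquad U^\top M=\Sigma X+XD. \tag{7}$$

If $r=0$, every inlier has $(\Sigma+d_iI)X_i=0$. Then $m=\|X\|_F^2\le\lambda^2k$, and Theorem 1 follows from Lemma 3. For $r\ge1$, the main estimate is the following.

**Theorem 4.** *If $r\ge1$ and $m>2r$, then*

$$(m-2r)\log\frac{m-2r}{c_0}\ \le\ \frac{rh}2+r\log\Big(31\Big(1+\frac mr\Big)\Big).$$

*Proof.* We choose a basis of the inliers in Step 1, derive a determinant inequality in Steps 2 and 3, and estimate it in Step 4.

**Step 1: A basis adapted to $D$.** Let $Y$ be an $r\times n$ matrix with the row space of $L_0$. For $\delta>0$, choose a set $B$ of $r$ inliers that maximizes

$$|\det Y_B|\Big/\prod_{i\in B}(d_i+\delta).$$

There are finitely many sets, so one set $B$ is a maximizer along a sequence $\delta\to0$. Fix it, let $J$ be the set of remaining inliers, and put $T=Y_B^{-1}Y_J$. Then

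$$M_J=M_BT,\qquad\det(I+TT^\top)=\frac{\det(YY^\top)}{\det(Y_B)^2}\le e^{rh}. \tag{8}$$

Write $D_B$ and $D_J$ for the diagonal blocks of $D$. Each minor of $(D_B+\delta I)\,T\,(D_J+\delta I)^{-1}$ is, up to sign, a maximal minor of $Y(D+\delta I)^{-1}$ divided by the one indexed by $B$. It therefore has magnitude at most one along our sequence. In particular, if $d_j=0$, then $(d_i+\delta)|T_{ij}|\le\delta$, so $d_iT_{ij}=0$.

Define $T'_{ij}=d_iT_{ij}/d_j$ when $d_j>0$, and $T'_{ij}=0$ otherwise. Then

$$D_BT=T'D_J. \tag{9}$$

The matrix $T'$ has at most $f$ non-zero columns. Letting $\delta\to0$ shows that all its minors have magnitude at most one.

**Step 2: A matrix of determinant at least one.** Put

$$G=X_BT,\qquad G'=X_BT',\qquad Z=X_J-G'.$$

By (7), (8) and (9),

$$\Sigma X_J+X_JD_J=(\Sigma X_B+X_BD_B)T=\Sigma G+G'D_J.$$

Thus $G-X_J=\Sigma^{-1}ZD_J$. Multiplying on the right by $Z^\top$ and adding $I$ gives

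$$I+\Sigma^{-1}ZD_JZ^\top=E+R,\qquad E:=I-X_JX_J^\top,\quad R:=X_JG'^\top+GZ^\top. \tag{10}$$

The left side is similar to $I+\Sigma^{-1/2}ZD_JZ^\top\Sigma^{-1/2}\succeq I$. Hence $\det(E+R)\ge1$.

**Step 3: Most of its singular values are small.** By (7), $E=\sum_{i\notin J}X_iX_i^\top$. So $0\preceq E\preceq I$ and

$$\operatorname{tr}E\le\lambda^2(k+r)\le c_0.$$

Also $\operatorname{rank}(R)\le2r$. Weyl's inequalities give $\sigma_j(E+R)\le1+\sigma_j(R)$ and $\sigma_{2r+j}(E+R)\le\sigma_j(E)$. Use the first bound for the largest $2r$ singular values and the second for the rest. By the arithmetic–geometric mean inequality,

$$1\le\det(E+R)\le e^{\Phi(R)}\Big(\frac{c_0}{m-2r}\Big)^{m-2r}. \tag{11}$$

**Step 4: Bounding $\Phi(R)$.** We have $\|X_B\|,\|X_J\|\le1$ and $\sigma_j(Z)\le1+\sigma_j(G')$. Since $1+s(1+t)\le(1+s)(1+t)$ for $s,t\ge0$, Lemma 1 yields

$$\Phi(R)\le\Phi(G')+\big(\Phi(G)+\Phi(G')\big)\le\Phi(T)+2\Phi(G').$$

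By (8) and Lemma 1, $\Phi(T)\le\frac r2(h+\log2)$.

To bound $\Phi(G')$, let $\wedge^lA$ denote the matrix of $l\times l$ minors of $A$. Hadamard's inequality gives $\|\wedge^lX_B\|_F^2\le\binom rl\lambda^{2l}$, and Step 1 gives $\|\wedge^lT'\|_F^2\le\binom rlf^l/l!$. By the Cauchy–Binet formula and Lemma 3,

$$\det(I+G'G'^\top)=\sum_{l=0}^r\|\wedge^lG'\|_F^2\le\sum_{l=0}^r\binom rl^2\frac{(m+r)^l}{l!}\le\Big(4e\Big(1+\frac mr\Big)\Big)^r.$$

The last step uses $r^l/l!\le e^r$ and $\sum_l\binom rl^2\le4^r$. Hence $2\Phi(G')\le r\log(8e(1+m/r))$. As $8\sqrt2\,e<31$, substitution in (11) proves the theorem. ∎

We can now finish the proof of Theorem 1. Suppose $m\ge9c_0$, and put $y=m/c_0-2\ge7$. We have $r\le c_0$, and the right side in Theorem 4 increases with $r$. Therefore

$$y\log y\le h/2+\log(31(y+3)).$$

For $y\ge7$ we have $31(y+3)\le y^3$, so $(y-3)\log(y-3)\le h/2$. This gives $y-3\le g$, that is, $m\le(g+5)c_0$. Thus $m\le ac_0$ in all cases, and Lemma 3 bounds the number of flagged columns. Finally, $2g=(1+o(1))h/\log h$. ∎

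## V. Proof of Theorem 2: The Case of Noise

Noise destroys the exact dependencies (8). In return, the term $\tau Q$ in (6) sets a smallest scale, and we can count the contributions of the scales above it.

Let $q=\|Q\|_F^2$, so that $\tau=\varepsilon/\sqrt q$. By Lemma 2, both $\operatorname{rank}(L^*)$ and $\lambda^2\|C^*\|_{0,c}$ are at most $q$. Since $\|M\|_F>\varepsilon$, we have $c_0>0$. Put $x=q/c_0$ and $\ell=\log\kappa$. It suffices to show that

$$x\le\frac{1+o(1)}{1-\theta^2}\cdot\frac{\ell}{2\log\ell}. \tag{12}$$

We may assume that $x\ge1$ and that $\kappa$ is large. Set

$$\delta=1/\log\ell,\qquad\eta=(\log\ell)^2/\ell.$$

Rotate $\mathbb R^p$ so that the columns of $U$ are coordinate vectors. Then $\Omega:=W+\tau I$ is diagonal, with entries $w_u\ge\tau$, and the rows of $Q$ with $w_u>\tau$ are orthonormal.

In this section, $X$ denotes the inlier columns of $Q$, and we restrict $L_0$, $N$ and $D$ to the inliers. Then

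$$\Omega X+XD=L_0+N,\qquad\|X\|\le1,\qquad q\le c_0+\|X\|_F^2. \tag{13}$$

Call row $u$ *low* if $w_u<\ell\tau$. Among the other rows, call $u$ *high* if $w_u>\kappa\sqrt x\,\tau$, and *middle* otherwise. Since $\Omega$ is diagonal, the equation in (13) can be restricted to any set of rows.

**Step 1: High rows.** Here $w_u>\kappa\varepsilon/\sqrt{c_0}$, and $|X_{ui}|\le|(L_0+N)_{ui}|/w_u$. As $\|L_0+N\|_F\le2\kappa\varepsilon$,

$$\|X^{\rm high}\|_F^2\le4c_0. \tag{14}$$

**Step 2: Low rows.** Divide these rows into $t_1=\lceil\log\ell/\log(1+\delta)\rceil$ bands of the form $s\le w_u<(1+\delta)s$, with $s\ge\tau$. Use a superscript $s$ for restriction to a band. Then

$$X^s=L_0^s(sI+D)^{-1}+\big(N^s-(\Omega^s-sI)X^s\big)(sI+D)^{-1}.$$

The first term has rank at most $r$. The second has Frobenius norm at most $\|N^s\|_F/\tau+\delta\|X^s\|_F$. Since $\|X^s\|\le1$, the Eckart–Young theorem gives

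$$\|X^s\|_F^2\le r+\big(\|N^s\|_F/\tau+\delta\|X^s\|_F\big)^2.$$

Sum over the bands, using the triangle inequality in $\ell_2$ and $\|N\|_F/\tau\le\theta\sqrt q$. We obtain

$$\|X^{\rm low}\|_F^2\le t_1r+(\theta+\delta)^2q. \tag{15}$$

**Step 3: Middle rows.** In this step all matrices are restricted to the middle rows. Let $m_1$ be the number of these rows. Following the alternating-direction argument [12], define

$$t_2=\Big\lceil\frac{\log(\kappa\sqrt x)}{2\log(1/\eta)}\Big\rceil,\qquad s_j=\tau\eta^{1-2j},\qquad\varphi_j(z)=\prod_{i=1}^j\frac{z-s_i}{z+s_i},\qquad\varphi=\varphi_{t_2}.$$

Every factor has magnitude at most one for $z\ge0$, so $\|\varphi(D)\|\le1$. Each middle $w_u$ lies in $[\eta s_j,s_j/\eta]$ for some $j\le t_2$, so $\|\varphi(\Omega)\|\le1-\eta$. A telescoping sum gives

$$\frac{1-\varphi(w)\varphi(d)}{w+d}=\sum_{j=1}^{t_2}2s_j\,\frac{\varphi_{j-1}(w)}{w+s_j}\cdot\frac{\varphi_{j-1}(d)}{d+s_j}. \tag{16}$$

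Write $X=X^0+X^N$, where the two terms are obtained by dividing the $(u,i)$ entries of $L_0$ and $N$ by $w_u+d_i$. Then $\|X^N\|_F\le\sqrt q/\ell$. By (16), the matrix $A=X^0-\varphi(\Omega)X^0\varphi(D)$ is a sum of $t_2$ row and column rescalings of $L_0$, so its rank is at most $t_2r$. Moreover,

$$X=A+\varphi(\Omega)X\varphi(D)+\big(X^N-\varphi(\Omega)X^N\varphi(D)\big).$$

Suppose $m_2:=m_1-t_2r$ is positive. Choose an $m_2\times m_1$ matrix $\Pi$ with orthonormal rows and $\Pi A=0$. Then

$$\|\Pi X\|_F\le(1-\eta)\sqrt{m_2}+2\sqrt q/\ell.$$

The middle rows of $Q$ are orthonormal, and its outlier columns have total squared length at most $c_0$. So $\|\Pi X\|_F^2\ge m_2-c_0$. Using $(\alpha+\beta)^2\le\alpha^2/(1-\eta)+\beta^2/\eta$, we get

$$m_2-c_0\le(1-\eta)m_2+\frac{4q}{\eta\ell^2}.$$

Whatever the sign of $m_2$, it follows that

$$\|X^{\rm mid}\|_F^2\le m_1\le t_2r+\frac{c_0}\eta+\frac{4q}{(\log\ell)^4}. \tag{17}$$

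**Step 4: Summing.** Substitute (14), (15) and (17) into (13), and use $r\le c_0$:

$$\Big(1-(\theta+\delta)^2-\frac4{(\log\ell)^4}\Big)x\le5+t_1+\frac1\eta+t_2.$$

The first three terms on the right are $o(\ell/\log\ell)$. Since $\log\sqrt x\le x$,

$$t_2\le1+\frac{\ell+x}{2\log(1/\eta)}=(1+o(1))\frac\ell{2\log\ell}+o(1)\,x.$$

This proves (12), and Theorem 2. ∎

**Remark.** The condition $\theta<1$ is necessary. Take $M=\operatorname{diag}(2,1,\dots,1)$ of order $n$, with $L_0=\operatorname{diag}(2,0,\dots,0)$, $C_0=0$, $\lambda=1$ and $\varepsilon=\|N\|_F=\sqrt{n-1}$. Then $Q=I$ is a dual optimum and $\tau<1$. So $L^*+C^*=M-\tau I$ has full rank, and the cost is at least $n$, although $c_0=1$.

## VI. Proof of Theorem 3: Worst-Case Instances

We run Lemma 2 backwards, choosing $W$, $D$ and $Q$ first and defining $M$ from them. The inliers will lie on a single line, at $m$ widely separated scales. A few outliers will make the program spend one dimension on each scale.

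Let $m$ be large, and set

$$\nu=\lceil m\log m\rceil,\qquad\lambda^2=\frac1{\nu+1},\qquad K=32\nu+33.$$

Consider the $m\times m$ Cauchy matrix

$$\Gamma_{uj}=\frac{2K^{u+j}}{K^{2u}+K^{2j}}.$$

It is symmetric with unit diagonal, and $\Gamma_{uj}\le2K^{-|u-j|}$. Hence $\|\Gamma-I\|\le\xi:=4/(K-1)=\lambda^2/8$, and its column lengths lie in $[1,1+\xi]$.

Let $\hat\Gamma$ be $\Gamma$ with its columns normalized. Its singular values lie in $[(1-\xi)/(1+\xi),\,1+\xi]$, so $\|\hat\Gamma\hat\Gamma^\top-I\|\le4\xi=\lambda^2/2$. Therefore

$$E:=I-\nu\lambda^2\hat\Gamma\hat\Gamma^\top=\lambda^2I+\nu\lambda^2(I-\hat\Gamma\hat\Gamma^\top)$$

has its eigenvalues in $[\lambda^2/2,\,3\lambda^2/2]$. The matrix $P=(E/2)^{1/2}$ is invertible, and its columns have length at most $\sqrt3\lambda/2<7\lambda/8$. Define

$$Q=[\underbrace{\lambda\hat\Gamma,\dots,\lambda\hat\Gamma}_{\nu},P,P],\qquad W=\operatorname{diag}(K^{2},K^4,\dots,K^{2m}),\qquad D=\operatorname{diag}(\underbrace{W,\dots,W}_{\nu},0,0),$$

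and put $M=WQ+QD$. This matrix has $n=(\nu+2)m$ columns.

**Proof of (a).** We have $QQ^\top=I$, so $Q$ is dual feasible, and the pair $(WQ,QD)$ makes the gap (5) zero. Thus both are optimal.

The primal solution is unique. By Lemma 2, any solution has the form $(W^*Q,QD^*)$. It flags none of the last $2m$ columns, because they are shorter than $\lambda$ in $Q$. So $W^*P=WP$, which gives $W^*=W$. The cost of the solution is

$$m+\lambda^2\nu m=(2-\lambda^2)m.$$

On the other hand, column $j$ of each of the first $\nu$ blocks of $M$ equals $y_jv$, where

$$v=(K,K^2,\dots,K^m)^\top,\qquad y_j=2\lambda K^j/\|\Gamma_j\|_2.$$

Take these columns as the inliers. Then $r=1$, $k=2m$ and $c_0=1+o(1)$. The depth is

$$\log\Big(\nu\sum_jy_j^2\big/y_1^2\Big)\le2m\log K=(2+o(1))\,m\log m.$$

Given $h$, take the largest $m$ with $2m\log K\le h$. Then $2m=(1+o(1))h/\log h$, as required.

**Proof of (b).** We append a block of pure noise. Let

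$$m'=\max\Big\{0,\ \Big\lceil\frac{\theta^2m}{1-\theta^2}\Big\rceil-1\Big\},\qquad\varepsilon=\sqrt{m+m'}.$$

Using identity blocks of order $m'$, and a small $\delta>0$, put

$$Q'=\Big[\underbrace{\lambda I,\dots,\lambda I}_\nu,\tfrac{\lambda}{\sqrt2}I,\tfrac\lambda{\sqrt2}I\Big],\qquad D'=\operatorname{diag}(\underbrace{\delta I,\dots,\delta I}_\nu,0,0),\qquad N'=(1+\delta)Q'+Q'D'.$$

The block is omitted if $m'=0$. Otherwise $m'<\theta^2\varepsilon^2$, so $\|N'\|_F\le(1+2\delta)\sqrt{m'}\le\theta\varepsilon$ for small $\delta$.

The block diagonal matrix $M\oplus N'$ therefore satisfies the hypotheses of Theorem 2 with the same $c_0$ as before. We may take $\kappa=2K^{2m}$, since $\|M\|_F\le2K^{2m}\sqrt m$.

Put $\tilde Q=Q\oplus Q'$, $\tilde W=(W-I)\oplus\delta I$ and $\tilde D=D\oplus D'$. Then $\tilde Q$ has orthonormal rows, $\|\tilde Q\|_F=\varepsilon$, and

$$M\oplus N'=\tilde W\tilde Q+\tilde Q\tilde D+\tilde Q.$$

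The pair $(\tilde W\tilde Q,\tilde Q\tilde D)$ has zero gap, and it is the unique solution by the argument in (a). Its cost is

$$(2-\lambda^2)(m+m')=(1+o(1))\frac{2m}{1-\theta^2}.$$

Given $\kappa$, take the largest $m$ with $2K^{2m}\le\kappa$. Then $2m=(1+o(1))\log\kappa/\log\log\kappa$. ∎

Parts (c) and (d) are perturbations of the same instance, and are proved in the Appendix.

## VII. Conclusion and Future Direction

Outlier Pursuit needs incoherence in order to identify a planted subspace, but it finds a nearly optimal trade-off between dimension and outliers without it. Its worst-case loss is governed by the range of scales among the inliers, and we have determined that loss to first order. Two questions remain. We do not know the leading constant for integer matrices. We also do not know whether the ratio is bounded by a constant on matrices with entries in $\{0,\pm1\}$, where the lower-bound construction does not apply.

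## Appendix: Integer and Unit-Length Cases

We keep the notation of Section VI, and write $O$ for the set of outliers. Both proofs use the following lemma.

**Lemma 4.** *Let $Q$ be dual feasible, with $\|Q_i\|_2\le\lambda-\alpha$ for all $i\in O$ and some $\alpha>0$. If some feasible pair has gap at most $\beta$ with respect to $Q$, then every solution has $\|C^*_O\|_{1,2}\le\beta/\alpha$.*

*Proof.* A solution also has gap at most $\beta$. By (5), its gap is at least $\alpha\|C^*_O\|_{1,2}$. ∎

### A. Proof of Theorem 3(c)

Let $\Lambda=mK^m$. Form $\hat M$ from $\Lambda M$ by rounding each coefficient $\Lambda y_j$, and each entry of the outliers, to the nearest integer. The inliers remain multiples of $v$, so the optimum of (2) is at most $1+o(1)$.

The entries of $\Delta=\hat M-\Lambda M$ have magnitude at most $K^m/2$. Hence

$$\|\Delta\|_*\le\sqrt m\,\|\Delta\|_F\le\Lambda\sqrt n/2.$$

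The pair $(\Lambda WQ+\Delta,\ \Lambda QD)$ is feasible for $\hat M$, and its gap is at most $2\|\Delta\|_*$. Lemma 4 with $\alpha=\lambda/8$ gives $\|C^*_O\|\le8\Lambda\sqrt n/\lambda$. Now

$$L^*_O=\Lambda W[P,P]+(\Delta_O-C^*_O).$$

The first term has $m$th singular value at least $\Lambda K^2\lambda/\sqrt2$. The second has norm at most $9\Lambda\sqrt n/\lambda$. The former is larger, because $K^2\lambda^2\ge1024(\nu+1)$ and $\sqrt n\le\nu+2$. So $\operatorname{rank}(L^*)\ge m$.

The entries of $\hat M$ are bounded by $b=3mK^{3m}$, and $\log b=(3+o(1))m\log m$. Given a large order $n'$, take the largest $m$ with $b\le n'$, and pad $\hat M$ and $Q$ with zeros to size $n'\times n'$. The argument is unchanged, and $m=(\frac13+o(1))\log n'/\log\log n'$. ∎

### B. Proof of Theorem 3(d)

Fix $m$. For large $\rho$, define row vectors $\omega$ and $\mathbf u$ by $\omega_i=(\rho^2-\|M_i\|_2^2)^{1/2}$ and $\mathbf u_i=1/\sqrt n$. Put

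$$\bar M=\begin{bmatrix}M&-M\\ \omega&\omega\end{bmatrix},\qquad\bar Q=\frac1{\sqrt2}\begin{bmatrix}Q&-Q\\ \mathbf u&\mathbf u\end{bmatrix},\qquad\bar\lambda^2=\frac{\lambda^2+1/n}2.$$

All columns of $\bar M$ have length $\rho$, and dividing by $\rho$ changes neither costs nor depth. The matrix $\bar Q$ has orthonormal rows. Its inlier columns have length $\bar\lambda$, and its outlier columns are strictly shorter.

With $z=\omega-\mathbf uD$, consider the feasible pair

$$L=\begin{bmatrix}WQ&-WQ\\ z&z\end{bmatrix},\qquad C=\begin{bmatrix}QD&-QD\\ \mathbf uD&\mathbf uD\end{bmatrix}.$$

For the parameter $\bar\lambda$, its gap with respect to $\bar Q$ is at most $\sqrt2\,(\|z\|_2-\langle\mathbf u,z\rangle)$. This is $O(1/\rho)$, because $z=\rho\sqrt n\,\mathbf u+O(1)$. By Lemma 4, $C^*_O\to0$ as $\rho\to\infty$, uniformly over all solutions. Since $M_O=W[P,P]$ has rank $m$, we get $\operatorname{rank}(L^*)\ge m$ for large $\rho$.

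The inliers of $\bar M$ have rank two, so $c_0=2+4m\bar\lambda^2=2+o(1)$. As $\rho\to\infty$, their row space tends to the span of two orthogonal vectors, one with entries $\pm y_j$ and one constant. Two inliers with the same signed coefficient are identical for every $\rho$, and distinct coefficients differ by at least $y_1$. For large $\rho$, the depth is therefore at most

$$1+\frac12\log\frac{(2\nu\sum_jy_j^2)(2\nu m)}{y_1^2}\le(1+o(1))\,m\log m.$$

Given $h$, we may thus take $m=(1-o(1))h/\log h$. The ratio is at least $m/c_0=(\frac12-o(1))h/\log h$. ∎
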